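\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{6pt}{6pt}\bigskip}
\newtheorem{theorem}{Theorem}[section]

\renewcommand{\Pr}{\mathop{\bf Pr}\nolimits}
\newcommand{\E}{\mathop{\bf E}\nolimits}

\begin{document}

\title{An Elementary Proof of the Longest Common Subsequence Bound\\
for Adversarial Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kash, Mitzenmacher, Thaler, and Ullman proved that binary codes of positive
rate can correct any fraction $p<1-\gamma_q$ of adversarial deletions.  Here
$\gamma_q n+o(n)$ is the expected length of the longest common subsequence of
two independent $n$-bit strings from the symmetric Markov chain that repeats
its last bit with probability $q<1$.  We give a short, self-contained proof
that uses no martingales, concentration inequalities, or bounds on independent
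sets.  A left-to-right matching rule shows that $\gamma_q>2/3$ for every $q<1$,
and a single union bound recovers the result of Bukh and Guruswami that every
$p<1/3$ allows positive rate.
\end{abstract}

\section{Introduction}

In the {\em adversarial deletion channel}, a sender transmits a string from a
codebook ${\cal C}\subseteq\{0,1\}^n$, and an adversary removes at most $pn$ of
its bits.  The receiver sees the surviving bits in order, but not their
positions.  For instance, 011010 arrives as 0100 if its second and fifth bits
are removed.  The channel has {\em non-zero capacity} if, for some $c>0$ and all
large $n$, there is a codebook of size at least $2^{cn}$ for which the receiver
can always recover the transmitted string.

Kash, Mitzenmacher, Thaler, and Ullman \cite{KMTU} asked for which $p$ this
happens, and gave a sufficient condition in terms of random strings.  Bukh and
Guruswami \cite{BG} later obtained non-zero capacity for $p<1/3$, and with
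H{\aa}stad \cite{BGH} for $p<\sqrt2-1$.  Guruswami, He, and Li \cite{GHL} showed
that the threshold is below $1/2$, and a recent preprint of Hamai \cite{Hamai}
shows that it equals $\sqrt2-1$.  Our aim is to prove the theorem of
\cite{KMTU} by simpler means, assuming none of these results.

A {\em subsequence} of a string is what remains after some of its bits are
removed, and a {\em run} is a maximal stretch of equal consecutive bits.  Write
$L(X,Y)$ for the length of a longest common subsequence (LCS) of $X$ and $Y$.
A codebook defeats the adversary if $L(X,Y)<(1-p)n$ for all distinct codewords
$X$ and $Y$, because no received string can then come from two of them.

For $0\le q<1$, generate a random string by choosing its first bit uniformly and
letting each later bit repeat its predecessor independently with probability
$q$.  Let $L_n$ be the LCS length of two independent such strings of length $n$.
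The sequence $\E[L_n]$ is superadditive, so $\E[L_n]/n$ has a limit $\gamma_q$.
For $q=1/2$ the strings are uniform, and the limit is the Chv\'atal--Sankoff
constant $\gamma$ \cite{CS}.  The main theorem of \cite{KMTU} (Theorem~4.1
there, with the uniform case as Theorem~3.1) says that the capacity is non-zero
whenever $p<1-\gamma_q$.

The original proof passes through an exponential tail bound for $L_n$.  It sets
up a Doob martingale, bounds its increments in spite of the dependence between
bits, applies Azuma's inequality, and extracts a codebook with a weighted form
of Tur\'an's theorem.  We observe that the tail of $L_n$ need not be studied at
all.  Award one point for each matched pair in a common subsequence, and charge
one point for each unmatched bit.  There is an exponentially large codebook in
which no pair does much better than break even (Section~\ref{sec:blocks}), while
two Markov strings make a profit on average (Section~\ref{sec:markov}).  Since
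breaking even means matching two thirds of the bits, the theorem follows.  The
only tools are the union bound and the law of large numbers.

The codebook is a version of that of Bukh and Guruswami \cite{BG}, which is the
closest earlier work.  The periodic blocks, their concatenation, and the
comparison of two blocks by counting runs are theirs, and such blocks appear
earlier in \cite{BM,BZ}.  We replace their outer code by a direct union bound
over the pairs of blocks that a common subsequence visits; union bounds over
block decompositions are familiar in LCS problems (see, for example,
\cite{KLM}).  Lower bounds from left-to-right matching rules go back to
Chv\'atal and Sankoff \cite{CS}, and our rule is of the same kind.  For uniform
strings, $\gamma\ge2/3$ is well known (see, for example, \cite{JLV}), and Lueker
\cite{Lueker} proved $\gamma>0.788$.  We have not seen elsewhere the inequality
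$\gamma_q>2/3$ for all $q<1$, which is what lets this route reach the full
theorem.

\section{A Combinatorial Bound: Periodic Blocks}
\label{sec:blocks}

An {\em alignment} moves a pointer through each of two strings from left to
right.  Each step is either a {\em match}, which consumes one bit from each
string and requires the two to be equal, or a {\em skip}, which consumes one bit
from one string.  The {\em score} of a sequence of steps is the number of
matches minus the number of skips.  A common subsequence of length $\ell$ of two
$n$-bit strings gives an alignment with $\ell$ matches and $2(n-\ell)$ skips,
and hence with score $3\ell-2n$.

We keep scores low by building codewords from blocks that oscillate at very
different speeds.

\begin{theorem}[Bukh and Guruswami]
\label{thm:third}
For every $p<1/3$, the adversarial deletion channel has non-zero capacity.
\end{theorem}
\begin{proof}
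Fix an integer $R$ with $0<1/R<1/3-p$, and put $K=64^R$ and $m=R^K$.  For
$1\le a\le K$, the {\em block} $w_a$ is the $m$-bit string that starts with 0 and
whose runs all have length $R^a$.  Choose $2^k$ codewords of length $n=km$, each
a concatenation of $k$ blocks, with all blocks drawn independently and uniformly
from $w_1,\ldots,w_K$.

A {\em staircase} is a sequence of $2k-1$ {\em cells} $(i,j)$ that leads from
$(1,1)$ to $(k,k)$ by adding 1 to one coordinate at a time.  For two codewords
$X$ and $Y$, call $(i,j)$ {\em bad} if the $i$th block of $X$ equals the $j$th
block of $Y$.  Each cell of a staircase involves a block that no earlier cell
involves, so its cells are bad independently, each with probability $1/K$.
There are fewer than $4^k$ pairs of codewords, fewer than $4^k$ staircases, and
fewer than $4^k$ subsets of a staircase.  The probability that some pair has a
staircase with at least $k/R$ bad cells is therefore less than
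$$4^k\cdot4^k\cdot4^k\cdot K^{-k/R}=1.$$
Fix codewords for which this does not happen.

Now take any alignment of two codewords.  Assign a step to the cell $(i,j)$ if
it starts with the pointers in blocks $i$ and $j$, counting a pointer past the
end as being in block $k$.  Pointers never move back, so the steps of each cell
are consecutive, and the cells used lie on one staircase.

A bad cell scores at most $m$.  Any other cell compares $w_a$ with $w_b$ for
some $a<b$.  The bits matched in it form a subsequence of $w_b$, and so have at
most $m/R^b$ runs.  Such a run of length $\ell$ draws on at least $\ell/R^a$ runs
of $w_a$, and between successive ones at least $R^a$ opposite bits are skipped.
Thus at least $\ell-R^a$ skips fall between the first and last of its $\ell$
matches.  Each run therefore contributes at most $R^a$, and the cell scores at
most $R^a\cdot m/R^b\le m/R$.  Summing over the staircase gives
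$$3L(X,Y)-2n<\frac kR\cdot m+2k\cdot\frac mR=\frac{3n}R .$$
So the $2^{n/m}$ codewords are distinct and have pairwise LCS less than
$(2/3+1/R)n$, where $2/3+1/R<1-p$.  For large lengths not divisible by $m$, pad
each codeword with fewer than $m$ zeros, which adds only $O(1)$ to each LCS.
\end{proof}

\section{Aligning First-Order Markov Chains}
\label{sec:markov}

Two uniform strings break even with no planning: match the current bits if they
agree, and otherwise skip one of the two at random.  Each step is then a match
with probability $1/2$.  When $q$ is near 1, this rule wastes too much on long
disagreements.  The remedy is to look ahead and skip the shorter of the two
disagreeing runs.

\begin{theorem}
\label{thm:markov}
For every $0\le q<1$, we have $\gamma_q>2/3$.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be independent infinite strings generated by the chain.  We
reveal their bits only as needed, so each new bit repeats its predecessor with
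probability $q$, independently of everything seen so far.  Discard each string
up to and including its first 0.  Then align the strings in rounds, each of
which goes as follows.
\begin{enumerate}
\item Reveal the next bit of each string.  If the two agree, match them and end
the round.
\item Otherwise, reveal further bits from the two strings alternately, with a
fair coin deciding which goes first, until a bit differs from its predecessor.
Up to renaming the strings and the symbols, the bits revealed in this round are
now $0^t1$ in $X$ and $1^s$ in $Y$, where $t\ge1$ and $s\in\{t,t+1\}$.
\item Skip the $t$ zeros.  Match the $s$ ones of $Y$ with the next $s$ ones of
$X$, skipping the zeros between them.
\end{enumerate}
At the start of each round, all revealed bits have been consumed, and the last
consumed bits of $X$ and $Y$ are equal.  Since the rule and the chain treat 0
and 1 alike, the sequences of steps made in different rounds are independent and
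identically distributed.

A round reaches step 2 with probability $2q(1-q)$.  Given that it does,
$\Pr[t>j]=q^{2j}$, so $\E[t]=1/(1-q^2)$.  In step 3 there are $s-1$ gaps between
successive ones of $X$.  A gap is nonempty with probability $1-q$, and then has
mean length $1/(1-q)$, so it costs exactly one skip on average.  Given $s$ and
$t$, the round thus has expected score $s-(s-1)-t=1-t$.  A round that ends in
step 1 scores 1.  Altogether, the expected score of a round is
$$1-\frac{2q(1-q)}{1-q^2}=\frac{1-q}{1+q}>0 .$$

Let $\nu$ be the expected number of matches in a round, and let $\mu$ be the
expected number of bits it consumes from one string; the fair coin makes this
the same for both strings.  Both are finite by the calculation above, and the
expected score is $3\nu-2\mu$, so $\nu/\mu>2/3$.  Fix a small $\epsilon>0$.  By
the law of large numbers, with probability tending to 1, the first
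$\lfloor(1-\epsilon)n/\mu\rfloor$ rounds stay within the first $n$ bits of both
strings and make at least $(1-2\epsilon)n\nu/\mu$ matches.  Hence
$\gamma_q\ge\nu/\mu>2/3$.
\end{proof}

The result of \cite{KMTU} follows at once.

\begin{theorem}[Kash, Mitzenmacher, Thaler, and Ullman]
\label{thm:main}
Let $0\le q<1$.  For every $p<1-\gamma_q$, the adversarial deletion channel has
non-zero capacity.  In particular, this holds for every $p<1-\gamma$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:markov} gives $p<1/3$, so Theorem~\ref{thm:third} applies.
\end{proof}

The condition $q<1$ loses nothing.  It is implicit in \cite{KMTU}, where the
proof chooses a positive constant smaller than $\log_2(1/q)$.  It is also
necessary: for $q=1$ the strings are constant and $\gamma_1=1/2$, so the
statement would contradict \cite{GHL}.

\section{Conclusion}

We have proved that $p<1-\gamma_q$ allows positive rate, for every $q<1$, by
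placing the constant $1/3$ between $1-\gamma_q$ and the capacity threshold.  The
Markov chain enters only through the expected score of one round, and the
codebook does not depend on $q$.  Theorem~\ref{thm:markov} also bears on the
question in \cite{KMTU} of how much can be gained by varying $q$: no choice of
$q<1$ brings $1-\gamma_q$ up to $1/3$.

The martingale argument does give two things beyond the statement of the theorem
that ours does not.  It shows that codewords sampled from the chain itself will
do, and it gives a reasonable rate, whereas our rate $1/m$ is minute.  It would
be interesting to know whether an equally short count of matches and skips
reaches the bound $\sqrt2-1$ of \cite{BGH}, and to determine the behavior of
$\gamma_q$ as $q$ tends to 1.

\end{document}
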